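\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[margin=1.4in]{geometry}

\newcommand{\gf}{\mathcal{GF}}
\newcommand{\gn}{\mathcal{GNFO}}
\newcommand{\ugf}{\mathcal{UGF}}
\newcommand{\igf}{\mathcal{IGF}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mA}{\mathfrak{A}}
\newcommand{\mD}{\mathfrak{D}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\red}{red}

\begin{document}

\title{$\beta$-Acyclic Guarded Fragments and Craig Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study which fragments of the guarded fragment $\gf$ have the Craig interpolation property (CIP), for sentences over relational vocabularies. We prove that every $\beta$-acyclic set of tuples determines a fragment of $\gf$ with CIP. This gives an exact criterion for regular fragments, which are closed under boolean operations and have a Scott-style normal form whose relation symbols can be changed freely. Such a fragment extends to a fragment of $\gf$ with CIP if and only if each of its satisfiable sentences has a $\beta$-acyclic model. In particular, the uniform guarded fragment has such an extension. We also give an explicit polyadic extension of guarded two-variable logic which has CIP and is maximal with this property among all boolean closed fragments of $\gf$, regular or not. There are continuum many such maximal fragments.
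\end{abstract}

\section{Introduction}

Andr\'eka, van Benthem and N\'emeti \cite{ABN} proposed the guarded fragment $\gf$ of first-order logic as an explanation for the good behaviour of modal logic. In $\gf$ every block of quantifiers ranges over the tuples that satisfy a single atom. This restriction is enough for decidability, for the finite model property and for the existence of tree-like models \cite{Gradel}.

It is not enough for the Craig interpolation property (CIP), which asks that every entailment $\varphi\models\psi$ factors through a sentence of the logic in the vocabulary shared by $\varphi$ and $\psi$ \cite{HM}. One can respond by making the logic larger or by making it smaller. The first direction is well understood: the guarded negation fragment $\gn$ has CIP \cite{BBC}, and ten Cate and Comer \cite{CC} proved that, under natural closure assumptions, it is the smallest extension of $\gf$ which does. For a single entailment, Jung and Wolter \cite{JW} showed that the existence of a guarded interpolant is decidable.

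In the second direction we have a list of examples. Hoogland and Marx \cite{HM} proved CIP for the two-variable fragment $\gf^2$. Jaakkola \cite{Jaakkola} asked for a polyadic extension of $\gf^2$ with CIP and found one, the uniform one-dimensional guarded fragment $\ugf_1$. He also observed that one-dimensionality alone does not suffice, and asked about the uniform guarded fragment $\ugf$. Bednarczyk and Jaakkola \cite{BJ} added the guarded ordered, fluted and forward fragments to the list, and suggested their model construction as a heuristic for other fragments. Two questions remain. What do the positive examples have in common, and how large can a fragment of $\gf$ with CIP be?

Our answer uses a notion from database theory. The tree-like models of $\gf$ are $\alpha$-acyclic hypergraphs. Interpolation requires us to forget relation symbols, and $\alpha$-acyclicity does not survive this, since deleting a guard may expose a cycle which it covered. The hypergraphs that stay $\alpha$-acyclic whichever edges are deleted are Fagin's \emph{$\beta$-acyclic} hypergraphs \cite{Fagin}.

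Our first main result, Theorem~\ref{thm:cip}, is a general source of fragments with CIP. Given a $\beta$-acyclic set of tuples $M$, we unravel structures along $M$, and prove that the guarded sentences which are invariant under this operation form a fragment $\gf_M$ with CIP. The interpolation theorems for $\gf^2$ and $\ugf_1$, for sentences, are special cases.

Our second main result, Theorem~\ref{thm:criterion}, is a converse for \emph{regular} fragments. These are the boolean closed fragments that have a Scott-style normal form in which only the patterns of variables matter (Definition~\ref{def:regular}). Examples are $\gf$, its finite-variable and one-dimensional fragments, $\ugf$, $\ugf_1$ and the guarded forward fragment. We prove that \emph{a regular fragment is contained in a fragment of $\gf$ with CIP if and only if each of its satisfiable sentences has a $\beta$-acyclic model}. Otherwise one of its entailments has no interpolant even in $\gf$. The criterion determines whether interpolation can be restored inside $\gf$; it does not assert CIP for the given fragment itself. As an application we obtain a fragment with CIP and decidable membership which contains $\ugf$ (Theorem~\ref{thm:generic}).

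Our third main result, Theorem~\ref{thm:maximal}, is a maximality theorem in the style of Lindstr\"om, and it needs no regularity assumption. We define by an explicit grammar a polyadic extension $\igf$ of $\gf^2$, and prove that \emph{$\igf$ has CIP, while no larger boolean closed fragment of $\gf$ has it}. To our knowledge no explicit maximal fragment was known. Permuting arguments gives continuum many of them. So the smallest extension of \cite{CC} has no counterpart below $\gf$.

Several tools are borrowed. We use CIP of $\gn$ as a black box, together with the treeification of conjunctive queries from \cite{BGO}. Our unravelling modifies the usual guarded one \cite{ABN,Gradel}, but it deliberately changes the truth values of some guarded sentences. Our counterexamples extend the triangle examples of \cite{Jaakkola,JW} by a parity twist of the kind used in \cite{CFI}.

Section~\ref{sec:prelim} contains the definitions and the results that we quote. Section~\ref{sec:unravel} introduces the unravelling, and Section~\ref{sec:cip} proves CIP for $\gf_M$. The criterion is proved in Section~\ref{sec:criterion} and the maximality theorem in Section~\ref{sec:maximal}. We close with some open problems.

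\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vocabularies are finite and consist of relation symbols of positive arity, and structures are non-empty. The domain of $\mA$ is $A$. Functions are applied to tuples entrywise, $\{\ol a\}$ is the set of entries of $\ol a$, and $\var(\alpha)$ is the set of variables of an atom $\alpha$. As in \cite{Jaakkola}, a subset of $A$ is \emph{live} if it has at most one element or equals $\{\ol a\}$ for a tuple $\ol a$ in some relation of $\mA$.

\subsection{Fragments and interpolation}

The formulas of $\gf$ are built from $\top$, $\bot$ and atoms, including equalities, by boolean operations and by quantification $\exists\ol y(\alpha\land\psi)$. Here the \emph{guard} $\alpha$ is an atom which contains $\ol y$ and the free variables of $\psi$. The \emph{depth} of a formula is the nesting depth of such blocks. Up to equivalence there are only finitely many guarded formulas with a given vocabulary, a given finite set of free variables and a given bound on the depth.

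Every formula is a boolean combination of atoms and quantified formulas, which we call its \emph{components}. A guarded formula is \emph{uniform} if in each subformula $\exists\ol y(\alpha\land\psi)$ every component of $\psi$ is an equality, or has at most one free variable, or has exactly $\var(\alpha)$ as its set of free variables. It is \emph{one-dimensional} if each quantified subformula has at most one free variable. The uniform sentences form $\ugf$, and those which are also one-dimensional form $\ugf_1$ \cite{Jaakkola,Kieronski}. The $k$-variable fragment is denoted by $\gf^k$.

A \emph{guarded bisimulation} between two structures is a non-empty set $Z$ of partial isomorphisms with the following property. For every $p\in Z$ and every live set $X$ of the first structure, some $q\in Z$ with domain $X$ agrees with $p$ where both are defined, and symmetrically for inverses and live sets of the second structure. Structures related by a guarded bisimulation satisfy the same guarded sentences \cite{ABN}. Satisfiability for $\gf$ is decidable, and every satisfiable guarded sentence has a finite model \cite{Gradel}.

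\begin{definition}
A \emph{fragment} is a set of guarded sentences which is closed under boolean operations. We identify logically equivalent sentences. Let $\varphi$ be a $\sigma$-sentence and $\psi$ a $\tau$-sentence with $\varphi\models\psi$. An \emph{interpolant} is a $(\sigma\cap\tau)$-sentence $\chi$ with $\varphi\models\chi$ and $\chi\models\psi$. A fragment $\cL$ \emph{has CIP} if every entailment between its sentences has an interpolant in $\cL$. It \emph{has guarded interpolants} if every such entailment has an interpolant in $\gf$.
\end{definition}

The formulas of $\gn$ are built from atoms by $\land$, $\lor$, $\exists$ and guarded negation $\alpha\land\neg\theta$, where the atom $\alpha$, possibly an equality, contains the free variables of $\theta$. We use two published results. Every guarded sentence is equivalent to a $\gn$-sentence over the same vocabulary \cite{BCS}. Every entailment between $\gn$-sentences has an interpolant in $\gn$ \cite[Theorem 4.1]{BBC}.

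\subsection{$\beta$-acyclicity}

A \emph{hypergraph} is a family of finite sets, called edges. A \emph{cycle} is a sequence $(v_1,E_1,\dots,v_k,E_k)$ of $k\geq3$ distinct vertices $v_i$ and of edges $E_i$ such that, with indices modulo $k$,
\[E_i\cap\{v_1,\dots,v_k\}=\{v_i,v_{i+1}\}.\]
A hypergraph without cycles is \emph{$\beta$-acyclic}, and a structure is $\beta$-acyclic if the hypergraph of its live sets is. Any finite list of edges of a $\beta$-acyclic hypergraph has a \emph{join tree} \cite{BFMY,Fagin}: the edges can be arranged as the nodes of a tree so that, for every vertex, the nodes containing it are connected. See \cite{BB} for a survey. The following closure properties are standard in the theory of these hypergraphs, and we include a proof.

\begin{lemma}\label{lem:hyper}
\begin{enumerate}[label=(\alph*)]
\item The closure of a $\beta$-acyclic hypergraph under binary intersections is $\beta$-acyclic.
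\item Let $H_1,H_2$ be $\beta$-acyclic, let $V_i=\bigcup H_i$ and let $X=V_1\cap V_2$. If $X\in H_1$, and $E\cap X\in H_2$ for all $E\in H_1$, then $H_1\cup H_2$ is $\beta$-acyclic.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a set $Y$ contains at least two vertices of a cycle and misses its vertex $v$. Let $v_{i+1},\dots,v_{j-1}$ be the maximal run of consecutive vertices outside $Y$ which includes $v$. Then $(v_i,E_i,\dots,E_{j-1},v_j,Y)$ satisfies the defining condition of a cycle, and none of $E_i,\dots,E_{j-1}$ is contained in $Y$. We call it the \emph{shortcut through $Y$}.

For (a), since cycles are finite, it suffices to add one intersection $E\cap F$. A new cycle must use $E\cap F$. It then has two vertices in $E\cap F$ and a third one outside, say, $E$. The shortcut through $E$ is a cycle of the original hypergraph.

For (b), consider a cycle of $H_1\cup H_2$. If all its vertices are in $V_2$, then replacing each of its edges $E\in H_1$ by $E\cap X$ gives a cycle of $H_2$. So some vertex is outside $V_2$. The cycle must use an edge of $H_2$, so it has two vertices in $V_2$. In the shortcut through $V_2$ the edges $E_i,\dots,E_{j-1}$ belong to $H_1$, and hence $v_i,v_j\in X$. Replacing $V_2$ by $X$ gives a cycle of $H_1$.
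\qed
\end{proof}

\subsection{Regular fragments}

We treat fragments with and without equality in parallel, by using two \emph{modes}. Let $\alpha$ be a relational atom. In the \emph{plain} mode $[\alpha]$ is just $\alpha$. In the \emph{strict} mode $[\alpha]$ is the conjunction of $\alpha$ and the inequalities $x\neq y$ for all distinct $x,y\in\var(\alpha)$. A \emph{rule}, in a given mode, is a sentence
\[\forall\ol x\Big(\bigwedge_j[\alpha_j]\to\bigvee_{i}\exists\ol y_i\bigwedge_j[\gamma_{ij}]\Big).\]
The left-hand side is the \emph{body}, and $\ol x$ lists its variables. The disjuncts on the right are the \emph{alternatives}. The body may be empty, and there may be no alternatives. We require that each alternative has at least one atom, that each variable of $\ol y_i$ occurs in one of its atoms, and that its free variables, if any, occur together in one atom of the body. In the plain mode these are disjunctive versions of the frontier-guarded rules of \cite{BLMS}. A \emph{variant} of a rule is obtained by replacing relation symbols, occurrence by occurrence, with arbitrary symbols of the same arity.

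\begin{definition}\label{def:regular}
Let $\cR$ be a set of rules of one mode which is closed under variants. A \emph{colouring sentence} for $\cR$ is a sentence $\forall\ol x(\gamma\to\theta)$, where $\gamma$ is $x=x$ or a relational atom occurring in $\cR$, $\ol x$ lists $\var(\gamma)$, and $\theta$ is a boolean combination of atoms with unary relation symbols. An \emph{$\cR$-sentence} is a finite conjunction of rules from $\cR$ and colouring sentences.

A fragment $\cL$ is \emph{regular} if there is such a set $\cR$, called a \emph{basis} of $\cL$, so that $\cL$ contains all $\cR$-sentences, and the models of each $\varphi\in\cL$ are exactly the reducts of the models of some $\cR$-sentence.
\end{definition}

\begin{proposition}
The fragments $\gf$, $\gf^k$, $\ugf$, $\ugf_1$, the one-dimensional guarded fragment and the guarded forward fragment of \cite{BJ} are regular.
\end{proposition}
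\begin{proof}
This is the usual renaming argument. Let $\varphi$ belong to one of these fragments. For each subformula $\eta$ which is a relational atom or is quantified, take two atoms $\eta^+,\eta^-$ with fresh symbols, whose arguments are the free variables of $\eta$ in the order of their indices. If $\eta$ is a sentence, let $\eta^\pm$ instead be $\exists u\,P^\pm_\eta(u)$ with $P^\pm_\eta$ fresh. For a boolean combination $\psi$, obtain $\psi^+$ by pushing negations down to the components and replacing $\eta$ by $\eta^+$ and $\neg\eta$ by $\eta^-$. Equalities are left in place. Put $\psi^-=(\neg\psi)^+$. Take the conjunction of $\varphi^+$ with the universal closures of
\begin{align*}
&\eta^+\to\eta, && \eta^-\land\eta\to\bot &&\text{for relational atoms $\eta$},\\
&\eta^+\to\exists\ol y(\alpha\land\psi^+), &&\eta^-\land\alpha\to\psi^- &&\text{for $\eta=\exists\ol y(\alpha\land\psi)$}.
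\end{align*}
The reducts of its models are the models of $\varphi$.

Now put the right-hand sides into disjunctive normal form, treating $\varphi^+$ as an implication with an empty body. If the fragment has equality, distinguish cases according to which variables of the atom $\eta$, or of the guard $\alpha$, are equal. A fresh unary symbol, declared total by a colouring sentence, replaces trivial guards and fills empty conjunctions. We obtain plain rules for the forward fragment, which is equality-free, and strict rules for the others. Each fragment in the list is defined by a condition on patterns of variables, and these steps preserve that condition. So the fragment contains the variants of these rules and their colouring sentences, and the set of all such variants is a basis.
\qed
\end{proof}

\section{Unravelling along a template}\label{sec:unravel}

A template prescribes which tuples may be live and how they may overlap.

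\begin{definition}
A \emph{template} $M$ consists of a non-empty set $V$, a set $T$ of non-empty finite tuples over $V$ which contains all tuples of length one, and a mode. It is \emph{acyclic} if the sets $\{t\}$ of entries of the tuples $t\in T$ form a $\beta$-acyclic hypergraph. Its \emph{faces} are $\emptyset$ and the intersections of one or more of these sets.
\end{definition}

For the rest of this section $M$ is acyclic. By Lemma~\ref{lem:hyper}(a) its faces form a $\beta$-acyclic hypergraph. We will label faces with elements of a structure in all possible ways, and glue the labelled copies freely along faces.

\begin{definition}
An \emph{$M$-cover} of a non-empty set $A$ consists of a set $B$, maps $\pi:B\to V$ and $h:B\to A$, and a family of finite subsets of $B$, called \emph{cells}, with the following properties.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item The cells form a $\beta$-acyclic hypergraph with union $B$, which contains $\emptyset$ and is closed under intersections.
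\item The map $\pi$ sends each cell $X$ bijectively onto a face, and $Y\subseteq X$ is a cell iff $\pi(Y)$ is a face. We write $\iota_X:\pi(X)\to X$ for the inverse.
\item If $X$ is a cell, $K\supseteq\pi(X)$ is a face and $f:K\to A$ extends $h\circ\iota_X$, then there is a cell $Y\supseteq X$ with $\pi(Y)=K$ and $h\circ\iota_Y=f$.
\end{enumerate}
\end{definition}

\begin{lemma}
Every non-empty set has an $M$-cover.
\end{lemma}
\begin{proof}
Start with $B=\emptyset$ and the single cell $\emptyset$. Suppose that the present family $H_1$ satisfies (C1) and (C2), and let $X,K,f$ be as in (C3). Obtain $Y$ from $X$ by adding, for each $v\in K\setminus\pi(X)$, a new element $b$ with $\pi(b)=v$ and $h(b)=f(v)$. Add as cells the members of
\[H_2=\{Z\subseteq Y\mid \pi(Z)\text{ is a face}\}.\]
The families $H_1$ and $H_2$ are closed under intersections, both contain $X$, and they contain the same subsets of $X$. Since the old elements of $Y$ are those of $X$, it follows that $H_1\cup H_2$ is closed under intersections and satisfies (C2). It is $\beta$-acyclic by Lemma~\ref{lem:hyper}(b). Conditions (C1) and (C2) also pass to unions of chains. We can therefore treat all present instances of (C3) in some well-order, and repeat this $\omega$ times.
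\qed
\end{proof}

\begin{definition}
Let $\mA$ be a structure and fix an $M$-cover of $A$. The \emph{unravelling} $\mA^M$ has domain $B$. A tuple $\ol b$ belongs to $R^{\mA^M}$ iff it is contained in a cell, $\pi(\ol b)\in T$, $h(\ol b)\in R^{\mA}$ and, in the strict mode, $h$ is injective on $\{\ol b\}$.
\end{definition}

By (C2), every live set of $\mA^M$ is a cell. Hence $\mA^M$ is $\beta$-acyclic. The map $h$ is a homomorphism, and an element $b$ satisfies the same unary symbols as $h(b)$. The cover does not depend on the relations of $\mA$, so unravelling commutes with reducts.

The next lemma shows that the guarded theory of $\mA^M$ can be read off from that of $\mA$, with no increase in depth.

\begin{lemma}\label{lem:translation}
For every guarded sentence $\varphi$ there is a guarded sentence $\varphi^*$, with no additional relation symbols and of no greater depth, such that for all structures $\mA$ and all $M$-covers of $A$,
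\[\mA^M\models\varphi\iff\mA\models\varphi^*.\]
\end{lemma}
\begin{proof}
Take a variable $z_v$ for each $v\in V$. A map from a subset of $V$ to $A$ is then an assignment to the corresponding variables. Let $\varphi$ be a guarded formula and let $s$ map its free variables into a face. Let $C$ be the least face containing the image of $s$. We define a guarded formula $\varphi^s$, with free variables among the $z_v$ for $v\in C$, such that for every cell $X$ with $C\subseteq\pi(X)$,
\begin{equation}\label{eq:translation}
\mA^M\models\varphi[\iota_X\circ s]\iff\mA\models\varphi^s[h\circ\iota_X].
\end{equation}
The lemma is the case where $s$ and $X$ are empty.

The formula $R(x_1,\dots,x_n)^s$ is $[R(z_{s(x_1)},\dots,z_{s(x_n)})]$ if $s(\ol x)\in T$, and $\bot$ otherwise. The formula $(x=y)^s$ is $\top$ if $s(x)=s(y)$, and $\bot$ otherwise. The translation commutes with boolean operations, where $s$ is restricted as needed.

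Let $\varphi=\exists\ol y(\alpha\land\psi)$. Call an extension $s':\var(\alpha)\to V$ of $s$ \emph{possible} if either $\alpha=R(\ol x)$ and $s'(\ol x)\in T$, or $\alpha$ is an equality and $s'$ is constant. The image $K'$ of a possible $s'$ is a face, and so it contains $C$. Put
\begin{equation}\label{eq:quantifier}
\varphi^s=\bigvee_{s'\text{ possible}}\exists (z_v)_{v\in K'\setminus C}\,\big(\alpha^{s'}\land\psi^{s'}\big).
\end{equation}
Each disjunct is guarded by the relational atom in $\alpha^{s'}$, or by $z_v=z_v$ if $\alpha$ is an equality. The disjuncts have bounded depth and their free variables are indexed by $C$. They therefore fall into finitely many equivalence classes, and we keep one from each class.

Suppose that $g$ extends $\iota_X\circ s$ and satisfies $\alpha\land\psi$ in $\mA^M$. Then $Y=g(\var(\alpha))$ is a cell, $s'=\pi\circ g$ is possible and $g=\iota_Y\circ s'$. Since $X\cap Y$ is a cell, $\pi(X\cap Y)$ is a face containing the image of $s$. Thus it contains $C$, and $\iota_X$ and $\iota_Y$ agree on $C$. By induction, $h\circ\iota_Y$ witnesses the disjunct of $s'$.

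Conversely, suppose that $f:K'\to A$ witnesses the disjunct of $s'$, so that $f$ agrees with $h\circ\iota_X$ on $C$. Applying (C3) to the cell $\iota_X(C)$ gives a cell $Y\supseteq\iota_X(C)$ with $\pi(Y)=K'$ and $h\circ\iota_Y=f$. By induction $\iota_Y\circ s'$ satisfies $\alpha\land\psi$, and it extends $\iota_X\circ s$. This proves \eqref{eq:translation}.
\qed
\end{proof}

The operation $\varphi\mapsto\varphi^*$ respects equivalence and commutes with boolean operations. So the following defines a fragment.

\begin{definition}
$\gf_M$ is the set of guarded sentences $\varphi$ which are equivalent to $\varphi^*$, that is, which have the same truth value in $\mA$ and in $\mA^M$ for every $\mA$.
\end{definition}

\begin{lemma}\label{lem:uniform}
Suppose that $M$ is strict and that $T$ contains every tuple whose set of entries is a non-empty face. If every face is contained in faces of all larger finite sizes, then $\ugf\subseteq\gf_M$. If this holds for the faces with at most one element, then $\ugf_1\subseteq\gf_M$.
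\end{lemma}
\begin{proof}
Call an assignment $g$ into $\mA^M$ \emph{good} if its image is a cell on which $h$ is injective. Let $\eta$ be a relational atom or a quantified uniform formula, and let $g$ be a good assignment whose domain is the set of free variables of $\eta$. We show by induction that $\mA^M\models\eta[g]$ iff $\mA\models\eta[h\circ g]$. For atoms this follows from the assumption on $T$.

Let $\eta=\exists\ol y(\alpha\land\psi)$, and let $g'$ be good with domain $\var(\alpha)$. Then $g'$ and $h\circ g'$ satisfy the same equalities, and the restrictions of $g'$ to at most one variable are good. By uniformity and induction, $g'$ and $h\circ g'$ agree on $\alpha\land\psi$. Every witness for $\eta$ in $\mA^M$ is good, because it satisfies $\alpha$. Conversely, let $f$ be a witness in $\mA$ which extends $h\circ g$ and takes $n$ further values. Extend the image of $\pi\circ g$ to a face with $n$ further elements. By (C3) there is a good extension $g'$ of $g$ with $h\circ g'=f$. For one-dimensional formulas, only faces with at most one element have to be extended.
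\qed
\end{proof}

\begin{example}\label{ex:known}
Start with one point. Repeatedly attach to every point, for every $n\geq2$, an $n$-element block whose other points are new. Let $M$ be the strict template of all tuples whose set of entries is a block or a singleton. It is acyclic. If the face $C$ in \eqref{eq:quantifier} is a block, then $K'=C$ and no quantifier remains. Thus $\varphi^*$ is always one-dimensional, and it is clearly uniform. With Lemma~\ref{lem:uniform} we get $\gf_M=\ugf_1$. In the same way the strict template of all tuples over $\{0,1\}$ gives $\gf^2$, since for two-variable guards the proof of Lemma~\ref{lem:uniform} only needs faces of size at most two.
\end{example}

\section{$\gf_M$ has CIP}\label{sec:cip}

We will take an interpolant in $\gn$, move it into $\gf$, and then move it into $\gf_M$. The first move combines treeification \cite{BGO} with the translation of acyclic conjunctive queries into $\gf$ \cite{GLS}. Since we work over $\beta$-acyclic structures, it needs no additional guards.

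\begin{lemma}\label{lem:gn}
Every $\gn$-sentence is equivalent, over $\beta$-acyclic structures, to a guarded sentence with no additional relation symbols.
\end{lemma}
\begin{proof}
Let $\theta$ be a $\gn$-formula and let $\alpha_0(\ol x)$ be an atom containing its free variables. We find a guarded formula $\theta'(\ol x)$, in the vocabulary of $\theta$, such that $\alpha_0\land\theta$ and $\alpha_0\land\theta'$ are equivalent over $\beta$-acyclic structures. For a sentence $\theta$ we can then take $\exists x(x=x\land\theta')$.

We use induction on the nesting of negations. By distributing disjunctions, we may assume that
\[\theta=\exists\ol y\bigwedge_{i=1}^n(\alpha_i\land\eta_i),\]
where each $\eta_i$ is $\top$ or a negation guarded by the atom $\alpha_i$. By induction we may replace each $\eta_i$ by a guarded formula with free variables in $\var(\alpha_i)$.

Consider the idempotent maps $\varepsilon$ on the variables $\ol x\,\ol y$ which send $\ol x$ into $\ol x$ and for which the sets $\var(\varepsilon\alpha_i)$, $0\leq i\leq n$, form a $\beta$-acyclic hypergraph. For each of them let
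\[\delta_\varepsilon=\bigwedge_{x\in\{\ol x\}}x=\varepsilon(x)\ \land\ \exists\ol y\bigwedge_{i=1}^n(\varepsilon\alpha_i\land\varepsilon\eta_i).\]
Every $\delta_\varepsilon$ implies $\theta$. Conversely, let an assignment into a $\beta$-acyclic structure satisfy $\alpha_0$ and the matrix of $\theta$. Choose $\varepsilon$ so that it identifies exactly the variables with equal values. The sets $\var(\varepsilon\alpha_i)$ form an isomorphic copy of a family of live sets. So $\varepsilon$ is one of our maps, and $\delta_\varepsilon$ holds.

It remains to express $\delta_\varepsilon$ in $\gf$. Take a join tree of the sets $\var(\varepsilon\alpha_i)$ and root it at $0$. For $i\geq1$, let $\ol u_i$ list the variables of node $i$ which are not in its parent, and define from the leaves upwards
\[\zeta_i=\exists\ol u_i\Big(\varepsilon\alpha_i\land\varepsilon\eta_i\land\bigwedge_{j\text{ a child of }i}\zeta_j\Big).\]
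These formulas are guarded. By the connectedness condition, the quantified part of $\delta_\varepsilon$ is equivalent to the conjunction of the $\zeta_j$ over the children of the root. We let $\theta'$ be the disjunction of the $\delta_\varepsilon$ in this form.
\qed
\end{proof}

\begin{theorem}\label{thm:cip}
For every acyclic template $M$, the fragment $\gf_M$ has CIP.
\end{theorem}
\begin{proof}
Let $\varphi\models\psi$, where $\varphi,\psi\in\gf_M$, and let $\rho$ be the shared vocabulary. There is an interpolant in $\gn$. By Lemma~\ref{lem:gn} there is a guarded $\rho$-sentence $\chi_0$ such that $\varphi\to\chi_0$ and $\chi_0\to\psi$ hold in all $\beta$-acyclic structures.

If a guarded $\rho$-sentence $\chi$ has this property, then $\chi^*$ is an interpolant. Indeed, since $\mA^M$ is $\beta$-acyclic, for every $\mA$ we have
\[\mA\models\varphi\ \Rightarrow\ \mA^M\models\varphi\ \Rightarrow\ \mA^M\models\chi\ \Rightarrow\ \mA^M\models\psi\ \Rightarrow\ \mA\models\psi,\]
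and the middle statement is equivalent to $\mA\models\chi^*$. Hence all the sentences $\chi_1,\chi_2,\dots$ given by $\chi_{i+1}=\chi_i^*$ are interpolants.

These are guarded $\rho$-sentences whose depth is at most that of $\chi_0$. So $\chi_m\equiv\chi_n$ for some $1\leq m<n$. The conjunction $\chi=\chi_m\land\dots\land\chi_{n-1}$ is an interpolant, and
\[\chi^*\equiv\chi_{m+1}\land\dots\land\chi_n\equiv\chi.\]
Thus $\chi\in\gf_M$.
\qed
\end{proof}

By Example~\ref{ex:known}, this includes CIP for the sentences of $\gf^2$ \cite{HM} and of $\ugf_1$ \cite{Jaakkola}.

\section{Regular fragments with guarded interpolants}\label{sec:criterion}

We will associate a template with each regular fragment. If the template is acyclic, Theorem~\ref{thm:cip} supplies interpolants. If it has a cycle, we turn the cycle into an entailment with no guarded interpolant.

\subsection{Templates closed under rules}

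Consider a rule and a template of the same mode. A \emph{match} of the rule is a map $s$ from the variables of its body to $V$ which sends the argument tuple of every body atom into $T$. In the strict mode we also require that $s$ is injective on the variables of each body atom. The template is \emph{closed under} the rule if the following holds for every match $s$ and \emph{every} alternative. The map $s$ extends to the quantified variables of the alternative, with distinct values outside the image of $s$, so that the argument tuples of all its atoms are sent into $T$.

\begin{lemma}\label{lem:rule}
Let $M$ be an acyclic template which is closed under a rule $r$. If $\mA\models r$, then $\mA^M\models r$.
\end{lemma}
\begin{proof}
Let $g$ satisfy the body of $r$ in $\mA^M$. Then $s=\pi\circ g$ is a match, and $h\circ g$ satisfies the body in $\mA$. So some alternative $\exists\ol y\bigwedge_{j=1}^n[\gamma_j]$ is witnessed in $\mA$ by an extension $f$ of $h\circ g$. Choose a body atom $\alpha$ which contains the free variables of this alternative, and let $X$ be the cell $g(\var(\alpha))$. If there are no free variables, let $X=\emptyset$.

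Let $s'$ be the extension of $s$ given by closure. Consider the faces $K_0=\pi(X)$ and $K_j=s'(\var(\gamma_j))$. Since $s'$ gives $\ol y$ distinct values outside $K_0$, we can define a map $c$ from the union of these faces to $A$ by letting $c=h\circ\iota_X$ on $K_0$ and $c(s'(y))=f(y)$ for $y$ in $\ol y$.

We construct a map $e$ from this union to $B$ which extends $\iota_X$, sends each $K_j$ onto a cell, and satisfies $\pi\circ e=\mathrm{id}$ and $h\circ e=c$. Take a join tree of $K_0,\dots,K_n$ rooted at $K_0$, and treat each node after its parent. If $K_j$ has parent $K_i$, then the part of $K_j$ on which $e$ is already defined is the face $K_i\cap K_j$. Its image is a cell by (C2), and (C3) extends $e$ to $K_j$.

On the variables of the alternative, put $g'=e\circ s'$. It agrees with $g$ on the free variables, and $h\circ g'=f$. It sends the arguments of $\gamma_j$ to a tuple in a cell whose projection lies in $T$. In the strict mode $f$ is injective on $\var(\gamma_j)$, so $g'$ is injective there and $h$ is injective on the image. Hence $g'$ satisfies every $[\gamma_j]$ in $\mA^M$.
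\qed
\end{proof}

\begin{lemma}\label{lem:closed}
If $\cL$ is a regular fragment with basis $\cR$, and an acyclic template $M$ is closed under all rules of $\cR$, then $\cL\subseteq\gf_M$.
\end{lemma}
\begin{proof}
Colouring sentences pass from $\mA$ to $\mA^M$, because $h$ is a homomorphism which also reflects unary symbols. By Lemma~\ref{lem:rule}, so do all $\cR$-sentences. Let $\varphi\in\cL$, and let $\varphi'$ be an $\cR$-sentence for $\varphi$ as in Definition~\ref{def:regular}. A model $\mA$ of $\varphi$ expands to a model of $\varphi'$. The unravelling of this expansion satisfies $\varphi'$ and has $\mA^M$ as a reduct, so $\mA^M\models\varphi$. The same argument applies to $\neg\varphi\in\cL$.
\qed
\end{proof}

\subsection{The free template}

Given a basis $\cR$, we build a template $M_\cR$ of the same mode by a version of the chase. Start with one element $o$. A \emph{step} is given by a rule of $\cR$, a match and an alternative. It extends the match by giving the quantified variables distinct new elements as values. It then adds the tuples of length one for these elements, and one tuple for each atom of the alternative. In each of $\omega$ rounds we perform all steps that are available at the start of the round. The union $M_\cR$ is closed under all rules of $\cR$.

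\begin{lemma}\label{lem:cycle}
Let $\cL$ be a regular fragment with basis $\cR$, and suppose that $M_\cR$ is not acyclic. Then some satisfiable sentence of $\cL$ has no $\beta$-acyclic model, and $\cL$ does not have guarded interpolants.
\end{lemma}
\begin{proof}
Let $(v_1,E_1,\dots,v_k,E_k)$ be a cycle, where $E_i$ is the set of entries of a tuple $t_i$ of $M_\cR$. Choose a finite sequence of steps which creates $t_1,\dots,t_k$, and in which every match uses only $o$ and elements and tuples created earlier in the sequence.

We record this sequence in a structure $\mA$. Its domain consists of $o$ and the created elements. For each element $v$ there is a unary symbol $P_v$, interpreted as $\{v\}$. For each step and each atom of its chosen alternative there is a separate symbol, whose interpretation consists of the one tuple created by that atom.

For each step we form a variant of its rule. A unary body atom with value $v$ gets the symbol $P_v$. Any other body atom gets the symbol of an earlier atom which created the tuple matched by it. The atoms of the chosen alternative get the symbols just introduced for them. The atoms of the other alternatives get fresh symbols, which are empty in $\mA$. Let $\varphi$ be the conjunction of these variants and of sentences stating the following.
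\begin{itemize}
\item The sets $P_v$ are pairwise disjoint, and $P_o$ is non-empty.
\item The atoms of the alternatives that were not chosen never hold.
\item $\forall\ol x(\gamma\to\bigwedge_{x\in\var(\gamma)}P_{s'(x)}(x))$, for every atom $\gamma$ of a chosen alternative, where $s'$ is the extended match of that step.
\end{itemize}
These are colouring sentences and the negation of one, so $\varphi\in\cL$. In $\mA$ the body of each variant is satisfied only by the match of its step, and then the chosen alternative holds. Thus $\mA\models\varphi$.

Every model $\mD$ of $\varphi$ admits a homomorphism $e:\mA\to\mD$. To see this, choose $e(o)\in P_o^{\mD}$ and follow the sequence of steps. The part of $e$ defined so far is injective, since $e(v)\in P_v^{\mD}$. So it carries the next match to an assignment which satisfies the body of the variant, including its inequalities. The chosen alternative must hold, and its witnesses give the values of $e$ on the new elements. By the last item these lie in the right sets $P_v$. As $e$ is injective, it carries our cycle to a cycle of $\mD$. This proves the first claim.

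For the second claim, let $\gamma_i$ be the atom which created $t_i$, with its new symbol $R_i$. Let $x_i$ and $x_i'$ be variables of $\gamma_i$ with values $v_i$ and $v_{i+1}$. With a fresh unary symbol $Q$, define the $\cR$-sentence
\[\psi=\bigwedge_{i<k}\forall\ol x\big(\gamma_i\to(Q(x_i)\leftrightarrow Q(x_i'))\big)\ \land\ \forall\ol x\big(\gamma_k\to(Q(x_k)\leftrightarrow\neg Q(x_k'))\big).\]
Following $e(v_1),\dots,e(v_k)$ around the cycle shows that $\varphi\models\neg\psi$. The shared vocabulary is $\rho=\{R_1,\dots,R_k\}$.

Define $\mA'$ by splitting each $v_i$ into two elements $v_i^0,v_i^1$ and keeping the other elements of $A$. The relation $R_i$ consists of two copies of $t_i$, one for each $b\in\{0,1\}$. For $i<k$ the copy uses $v_i^b$ and $v_{i+1}^b$, and for $i=k$ it uses $v_k^b$ and $v_1^{1-b}$. With $Q=\{v_1^1,\dots,v_k^1\}$ we have $\mA'\models\psi$.

Let $p:A'\to A$ be the projection. We claim that its restrictions to live sets form a guarded bisimulation between the $\rho$-reducts. They are partial isomorphisms, because no singleton contains all entries of a tuple $t_j$, and $E_i$ does so only for $j=i$. The forth condition is immediate. For the back condition, let $X$ be live in $\mA'$ and let $Y\neq p(X)$ be live in the $\rho$-reduct of $\mA$. Then $Y\cap p(X)$ contains at most one of $v_1,\dots,v_k$. Both copies of such a vertex occur in copies of $Y$, so some copy of $Y$ agrees with $X$ over $Y\cap p(X)$.

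A guarded interpolant would be true in $\mA$ and false in $\mA'$, which is impossible.
\qed
\end{proof}

\begin{theorem}\label{thm:criterion}
For a regular fragment $\cL$ of $\gf$ the following are equivalent.
\begin{enumerate}
\item $\cL$ is contained in a fragment of $\gf$ which has CIP.
\item $\cL$ has guarded interpolants.
\item Every satisfiable sentence of $\cL$ has a $\beta$-acyclic model.
\item $\cL\subseteq\gf_M$ for some acyclic template $M$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:cip}, (4) implies (1), and clearly (1) implies (2). Also (4) implies (3), since unravellings are $\beta$-acyclic. Let $\cR$ be a basis of $\cL$. By Lemma~\ref{lem:cycle}, each of (2) and (3) implies that $M_\cR$ is acyclic, and then Lemma~\ref{lem:closed} gives (4).
\qed
\end{proof}

\subsection{A fragment with CIP above $\ugf$}

In this subsection the mode is strict. A \emph{$\beta$-acyclic query} is a sentence $\exists\ol x\bigwedge_j[\alpha_j]$ for which the sets $\var(\alpha_j)$ form a $\beta$-acyclic hypergraph. The inequalities inside the brackets matter here. Without them, a sentence of $\ugf_1$ could identify the two ends of a path which lies inside a guard, and so force a cycle.

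A \emph{request} to a template consists of a finite set $F$ of its elements and a finite set $S$ of tuples over $F$ and some new elements. It is \emph{admissible} if adding $S$, together with the new elements, gives an acyclic template. It is \emph{fulfilled} if the new elements can be mapped injectively into $V\setminus F$ so that $S$ is sent into $T$.

Start from one point and go through all requests that arise, by dovetailing, adding each one that is admissible at that stage. The union is an acyclic template $G$ in which every admissible request is fulfilled.

\begin{theorem}\label{thm:generic}
\begin{enumerate}[label=(\alph*)]
\item $\gf_G$ has CIP and contains $\ugf$ and all $\beta$-acyclic queries.
\item It is decidable whether a guarded sentence belongs to $\gf_G$.
\item Let $\cL$ be a regular fragment which contains $\ugf_1$ and all $\beta$-acyclic queries. Then $\cL$ has guarded interpolants iff $\cL\subseteq\gf_G$.
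\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:hyper}(a), a tuple whose set of entries is a face is an admissible request, so it belongs to $G$. For a face $K$, let $\cF_K$ be the family of faces contained in $K$.

Let $K'$ consist of $K$ and finitely many new elements, and let $H\supseteq\cF_K$ be a maximal $\beta$-acyclic family of subsets of $K'$. Note that $K'\in H$, since $K'$ cannot be an edge of a cycle within $K'$. By Lemma~\ref{lem:hyper}(b), the union of $H$ with the family of all faces is $\beta$-acyclic. So the request which consists of $K$ and one tuple for each non-empty member of $H$ is fulfilled. The case $K'=K$ shows that every $\cF_K$ is itself maximal. We conclude:
\begin{quote}
$(\ast)$ Up to isomorphism over $K$, the pairs $(K'',\cF_{K''})$, where $K''\supseteq K$ is a face, are exactly the pairs $(K',H)$ as above.
\end{quote}

(a) CIP is Theorem~\ref{thm:cip}, and $\ugf\subseteq\gf_G$ follows from $(\ast)$ and Lemma~\ref{lem:uniform}. A $\beta$-acyclic query is a rule with an empty body. Its tuples of variables form an admissible request, so $G$ is closed under it. By Lemma~\ref{lem:rule} it passes from $\mA$ to $\mA^G$. It passes back along $h$, which is injective on live sets.

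(b) By $(\ast)$ and induction, the formula $\varphi^s$ of Lemma~\ref{lem:translation} depends only on $\varphi$ and the finite object $(C,\cF_C,s)$. Moreover, $(\ast)$ gives a computable finite list of the disjuncts in \eqref{eq:quantifier}, up to renaming of bound variables, because $|K'|\leq|\var(\alpha)|$. So $\varphi^*$ is computable, and we can decide whether $\varphi\leftrightarrow\varphi^*$ is valid.

(c) One direction follows from (a). Suppose that $\cL$ has guarded interpolants. A basis of $\cL$ must be strict. Indeed, equality-free sentences are preserved when elements are duplicated, whereas the $\ugf_1$-sentence $\forall xy(R(x,y)\to x=y)$ is not. Add all $\beta$-acyclic queries to the basis. The result $\cR$ is again a basis, since all colouring sentences lie in $\ugf_1$. By Lemma~\ref{lem:cycle}, $M_\cR$ is acyclic.

By Lemma~\ref{lem:closed} it suffices to show that $G$ is closed under $\cR$. A match $s$ in $G$ and an alternative give a request $(F,S)$, where $F$ is the image of $s$. Suppose that it is not admissible. Then there is a finite non-empty set $T_0$ of tuples of $G$, which includes those used by $s$, such that $T_0\cup S$ has a cycle. The set $T_0$ defines a $\beta$-acyclic query, so some step creates a copy of $T_0$ in $M_\cR$. A step in the next round extends it to a copy of $T_0\cup S$. This contradicts the acyclicity of $M_\cR$. So the request is admissible, and hence fulfilled.
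\qed
\end{proof}

\section{A maximal fragment with CIP}\label{sec:maximal}

The mode is again strict. For a tuple $t$, let $\red(t)$ be the tuple obtained by keeping only the first occurrence of each entry. The \emph{interval template} $I$ has $V=\mathbb Z$, and $T$ consists of the tuples $t$ such that $\red(t)$ has the form $(i,i+1,\dots,j)$ or $(j,j-1,\dots,i)$. Its faces are the finite intervals. It is acyclic: if $v$ were the least vertex of a cycle and $u<u'$ its two neighbours, then the edge containing $v$ and $u'$ would contain $u$.

\subsection{The interval guarded fragment}

We use variables $z_i$ for $i\in\mathbb Z$, and write $z_t$ for $(z_{t_1},\dots,z_{t_n})$.

\begin{definition}
An \emph{interval atom} is a formula $[R(z_t)]$ with $t\in T$, or $z_i=z_i$. \emph{Interval formulas} are built from $\top$, $\bot$ and interval atoms by boolean operations and by quantification $\exists\ol y(\alpha\land\psi)$. Here $\alpha$ is an interval atom which contains $\ol y$ and the free variables of $\psi$, and the indices of the variables which remain free form a possibly empty interval. The interval sentences form the fragment $\igf$.
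\end{definition}

\begin{example}
The sentence
\[\forall z_1z_2z_3\big([R(z_1,z_2,z_3)]\to[S(z_2,z_1)]\land\exists z_4[R(z_2,z_3,z_4)]\big)\]
belongs to $\igf$. It is neither uniform nor one-dimensional. Every tuple over $\{0,1\}$ lies in $T$ and every subset of $\{0,1\}$ is an interval. So the translation in Example~\ref{ex:known} turns the sentences of $\gf^2$ into equivalent interval sentences, and $\gf^2\subseteq\igf$.
\end{example}

\begin{lemma}\label{lem:igf}
$\igf=\gf_I$.
\end{lemma}
\begin{proof}
For the template $I$, the translation $\varphi^*$ is an interval sentence. Hence $\gf_I\subseteq\igf$.

For the converse, let $\varphi$ be an interval formula and let $s$ be an isometry of $\mathbb Z$, viewed as the map $z_i\mapsto s(i)$. We show that $\varphi^s$ is equivalent to the result of renaming each $z_i$ to $z_{s(i)}$ in $\varphi$. This is clear for interval atoms and boolean combinations. Let $\varphi=\exists\ol y(\alpha\land\psi)$. The face $C$ is the image of the free variables, since this image is an interval. Disjuncts of \eqref{eq:quantifier} with a non-injective $s'$ are false, because of the inequalities in $\alpha$. An injective possible $s'$ is the restriction of an isometry, by the definition of $T$, and $s$ itself provides one such $s'$. By induction each remaining disjunct is equivalent to the renamed $\varphi$. In particular $\varphi^*\equiv\varphi$ for interval sentences.
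\qed
\end{proof}

\subsection{Describing an unravelling}

The reason for maximality is that $\igf$ can almost describe the unravelling of a finite structure. Fix a vocabulary $\sigma$, a bound $w\geq2$ on its arities and a finite $\sigma$-structure $\mA$. Take fresh unary symbols $P_a$ for $a\in A$, and a fresh $n$-ary symbol $W_n$ for each $1\leq n\leq w$. We call the tuples in the relations $W_n$ \emph{paths}. Let $\theta_{\mA}$ state the following.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item Every element satisfies $W_1$ and exactly one $P_a$. We call this $a$ its \emph{colour}. Every colour occurs.
\item The entries of a path have distinct colours. The reversal and the non-empty infixes of a path are paths.
\item A path with fewer than $w$ entries can be extended to a path by appending an element of any colour which does not occur in it.
\item For $R\in\sigma$, a tuple $\ol b$ satisfies $R$ iff $\red(\ol b)$ is a path and the colours of $\ol b$ form a tuple in $R^{\mA}$.
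\end{enumerate}
We have $\theta_{\mA}\in\igf$. Indeed, we can split each quantification over a relation according to the pattern of equalities in the tuple, and each pattern is represented by some $z_t$ with $\red(t)=(1,\dots,n)$. The statements then only need atoms on $z_t$, on $(z_1,\dots,z_n)$, on its infixes and its reversal, and on its extension by $z_{n+1}$.

Let $\mA_+$ expand $\mA$ by interpreting $P_a$ as $\{a\}$ and $W_n$ as the set of $n$-tuples with distinct entries. Then $\mA_+\models\theta_{\mA}$.

Call a model of $\theta_{\mA}$ \emph{straight} if, whenever two paths both contain the elements $d$ and $d'$, their segments from $d$ to $d'$ have the same sequence of colours. Segments are read backwards when necessary.

\begin{lemma}\label{lem:straight}
Every straight model of $\theta_{\mA}$ satisfies the same guarded $\sigma$-sentences as $\mA^I$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:igf}, $(\mA_+)^I\models\theta_{\mA}$. Its paths list cells in increasing or decreasing order of $\pi$. Two such cells intersect in a cell, which projects onto an interval, so they share the whole segment between any two common elements. Thus $(\mA_+)^I$ is straight, and it suffices to give a guarded bisimulation between the $\sigma$-reducts of any two straight models. Let $Z$ consist of the empty map and all maps $\ol b\mapsto\ol b'$ between paths with the same sequence of colours.

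Suppose that a path consists of entries of a path $\ol b$. Any two consecutive entries of it form a path, so by straightness they are adjacent in $\ol b$. Hence the paths within $\{\ol b\}$ are exactly the infixes of $\ol b$ and their reversals. By (P4), the members of $Z$ are therefore partial $\sigma$-isomorphisms.

By symmetry we only check the forth condition. Let $p:\ol b\mapsto\ol b'$ be in $Z$. By (P1) and (P4), a non-empty live set is the set of entries of a path $\ol e$. If $\ol e$ and $\ol b$ are disjoint, map $\ol e$ to any path with the same colours, which exists by (P1) and (P3).

Otherwise let $d$ and $d'$ be the first and the last entry of $\ol e$ that occur in $\ol b$. Let $\ol u$ be the segment of $\ol b'$ from $p(d)$ to $p(d')$. By straightness, $\ol u$ has the same colours as the segment of $\ol e$ from $d$ to $d'$. Using (P2) and (P3), extend $\ol u$ at both ends to a path $\ol e'$ with the colours of $\ol e$. The map $\ol e\mapsto\ol e'$ sends a common entry of $\ol e$ and $\ol b$ to an entry of $\ol u$ with the same colour. Since colours are distinct on $\ol b'$, it agrees there with $p$.
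\qed
\end{proof}

\subsection{Maximality}

We now use interpolation to obtain straight models. We need the standard fact that finite graphs have finite covers of arbitrarily large girth; see for instance \cite{Otto}. More precisely, there is a finite graph $\Gamma$ without cycles of length at most $2w$, together with a surjection $p:\Gamma\to A$ which maps the neighbours of each vertex $u$ bijectively onto $A\setminus\{p(u)\}$.

To construct it, take a finite group with an involution $g_{\{a,b\}}$ for each two-element subset of $A$, such that no non-empty word in these letters of length at most $2w$ and without immediate repetitions is trivial. Such a group exists because free products of finite groups are residually finite. The vertices of $\Gamma$ are the pairs $(a,g)$, and $(a,g)$ is adjacent to $(b,g\,g_{\{a,b\}})$ for each $b\neq a$.

\begin{lemma}\label{lem:straighten}
Let $\cL\supseteq\igf$ be a fragment with guarded interpolants, and let $\varphi\in\cL$ be a $\sigma$-sentence with $\mA\models\varphi$. Then $\varphi$ holds in some straight model of $\theta_{\mA}$.
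\end{lemma}
\begin{proof}
Take a fresh unary symbol $Q_u$ for each vertex $u$ of $\Gamma$. Let $\psi\in\gf^2$ state that the sets $Q_u$ partition the domain, that $Q_u\subseteq P_{p(u)}$, and that each pair in $W_2$ lies in $Q_u\times Q_{u'}$ for some adjacent $u,u'$. The graph $\Gamma$ becomes a model of $\psi$ when we interpret $W_2$ as adjacency, $P_a$ as $p^{-1}(a)$ and $Q_u$ as $\{u\}$.

The sentences $\varphi\land\theta_{\mA}$ and $\neg\psi$ belong to $\cL$, and they share only $W_2$ and the symbols $P_a$. Over this vocabulary, the restrictions of $p$ to live sets form a guarded bisimulation between $\Gamma$ and $\mA_+$. If $\varphi\land\theta_{\mA}\models\neg\psi$, then a guarded interpolant would be true in $\mA_+$ and false in $\Gamma$. Hence $\varphi\land\theta_{\mA}\land\psi$ has a model $\mD$.

For $d\in D$, let $q(d)$ be the vertex $u$ with $d\in Q_u^{\mD}$. The colour of $d$ is $p(q(d))$. By (P2) and $\psi$, the map $q$ sends each path of $\mD$ to a simple path of $\Gamma$ with at most $w$ vertices. Two such paths of $\Gamma$ with the same endpoints are equal, since $\Gamma$ has no cycle of length at most $2w$. So $\mD$ is straight.
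\qed
\end{proof}

\begin{theorem}\label{thm:maximal}
$\igf$ has CIP. Every fragment of $\gf$ which properly contains $\igf$ has an entailment with no interpolant in $\gf$. In particular, $\igf$ is maximal among the fragments of $\gf$ with CIP.
\end{theorem}
\begin{proof}
CIP follows from Theorem~\ref{thm:cip} and Lemma~\ref{lem:igf}. Let $\cL\supseteq\igf$ have guarded interpolants, and let $\varphi\in\cL$. If $\mA$ is a finite model of $\varphi$, then Lemmas~\ref{lem:straighten} and \ref{lem:straight} give $\mA^I\models\varphi$, that is, $\mA\models\varphi^*$. Thus the guarded sentence $\varphi\land\neg\varphi^*$ has no finite model. By the finite model property, $\varphi\models\varphi^*$. The same argument for $\neg\varphi$ gives the converse entailment. So $\varphi\in\gf_I=\igf$.
\qed
\end{proof}

\begin{corollary}
There are continuum many maximal fragments of $\gf$ with CIP which contain $\gf^2$. In particular, $\gf$ has no greatest fragment with CIP.
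\end{corollary}
\begin{proof}
Let $N\subseteq\{3,4,\dots\}$. Exchange the second and the third argument in every atom whose arity is in $N$. This is a bijection on $\gf$ which preserves vocabularies, boolean operations and entailment, and maps $\gf^2$ onto itself. So the image $\igf_N$ of $\igf$ is a maximal fragment with CIP which contains $\gf^2$. The corresponding operation on structures does not change live sets, so every satisfiable sentence of $\igf_N$ has a $\beta$-acyclic model.

Suppose that $n\in N\setminus N'$. Let $R$ be $n$-ary and put
\[\xi_{ij}=\forall x_1\dots x_n\big([R(x_1,\dots,x_n)]\to S(x_i,x_j)\big).\]
Then $\igf_{N'}$ contains $\xi_{12}$, $\xi_{23}$ and $\exists\ol x[R(\ol x)]$, while $\igf_N$ contains $\xi_{13}$. The conjunction of these four sentences is satisfiable, and each of its models has a cycle of length three. Hence $\igf_N\neq\igf_{N'}$.
\qed
\end{proof}

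\section{Conclusions}

We have shown that every acyclic template gives a fragment of $\gf$ with Craig interpolation, and that a regular fragment has guarded interpolants exactly when its satisfiable sentences have $\beta$-acyclic models. We have also identified an explicit fragment with CIP that cannot be enlarged within $\gf$. Three questions are left open.

The first is to find an explicit maximal fragment with CIP above $\ugf_1$. The natural candidate is $\gf_G$, but Theorem~\ref{thm:generic} compares it only with regular fragments. The argument of Section~\ref{sec:maximal} does not transfer. It relies on the order of a tuple to determine which subsets are faces, and in $\ugf_1$ arguments can be permuted freely.

The second is how far regularity can be weakened in Theorem~\ref{thm:criterion}. Closure under variants is what allows Lemma~\ref{lem:cycle} to forget every tuple except those on a given cycle.

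The third concerns the size of interpolants. The proof of Theorem~\ref{thm:cip} iterates the translation until a sentence repeats, and this gives no elementary bound. It would be useful to know how many iterations are needed for the template $G$.

\end{document}
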